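\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\vt}{\vartheta}

\begin{document}

\begin{center}
{\Large A short proof of the asymptotic formulae for likelihood-based tests}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of the asymptotic formulae of Cowan,
Cranmer, Gross and Vitells for tests based on the profile likelihood ratio.
It rests on one deterministic inequality: once both are truncated, the square
root of $-2\ln(L/L_{\max})$ and the Euclidean distance from the best fit are
uniformly close on the whole parameter space. Minimizing over the nuisance
parameters gives Wald's approximation with its $O(1/\sqrt N)$ remainder, and
setting the fluctuations to zero gives the properties of the Asimov data set.
The sampling distributions, median significances and error bands follow. The
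theorems of Wilks and Wald are not assumed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Discovery significances and upper limits in particle physics are commonly
computed from the profile likelihood ratio. Cowan, Cranmer, Gross and Vitells
\cite{CCGV} gave closed expressions for the large-sample distributions of the
relevant statistics. They also showed how to obtain the median significance
from fits to the expected counts, which they named the Asimov data set. Their
derivation starts by quoting the theorems of Wilks \cite{Wilks} and Wald
\cite{Wald}, and these contain the analytic difficulty.

There are several ways to supply that step. The classical one needs
consistency of the free and the conditional fits. It expands both, replaces
the Hessian by its limit, and combines the results through a partitioned
inverse (see Ref.~\cite{DL}, and Ref.~\cite{TZ} for binned likelihoods). The
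geometric proof of Chernoff \cite{Chernoff}, in the form of Theorem~16.7 of
Ref.~\cite{vdV}, assumes consistency, uses empirical-process bounds and
contiguity, and gives no rate. Andresen and Spokoiny \cite{AS} obtain a rate
by linearizing the score. They control the error through exponential moments
and entropy, localize the two fits with a large-deviation theorem, and then
pass to the efficient score.

Here we compare the likelihood ratio with a distance at every parameter point,
before any profiling is done. The comparison uses the inequality
$\ln x\le x-1$ and one first-order expansion, and involves no probability.
Since it is uniform, profiling consists of taking an infimum on both sides.
There is no separate consistency theorem, no equation for the conditional fit,
no limit of a random Hessian and no partitioned inverse. Real and Asimov data
are treated by the same inequality, for every tested value at once.

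The ingredients have precedents. The closest is Ref.~\cite{AS}, from which we
take the idea of expanding the score instead of the likelihood; square-root
forms of the Wilks expansion also occur in Ref.~\cite{Spokoiny}. The use of
square roots of bin contents and our identifiability condition follow Birch
\cite{Birch}, and the interpretation as a distance is Chernoff's. Evaluating a
statistic on expected data to find its noncentrality is known in statistics as
the method of exemplary data \cite{OBrien,SMO}. Our contribution is the
shorter route to the results of Ref.~\cite{CCGV}. Part of the saving comes
from the Poisson form of the likelihood used there; Refs.~\cite{vdV,AS} treat
wider classes of models.

Section~\ref{sec:formalism} specifies the model and the statements to be
proved. The basic inequality is established in Sec.~\ref{sec:distance}, and
the rest of Sec.~\ref{sec:dist} deduces the sampling distributions. Medians
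and error bands are treated in Sec.~\ref{sec:sens}. Section~\ref{sec:examples}
contains examples, including an unbinned analysis, and we conclude in
Sec.~\ref{sec:concl}.

\section{Formalism of the test}
\label{sec:formalism}

Consider $M$ independent Poisson counts $n_i$, comprising the bins of all
search channels and control samples. Their means are
$\nu_i(\vt)=N\rho_i(\vt)\ge0$, where the functions $\rho_i$ are fixed and $N$
measures the sample size. The parameter $\vt=(\mu,\theta)$ ranges over a set
$\Theta\subset\mathbb R^d$. Its first $r$ components $\mu$ are of interest and
the others are nuisance parameters. A prime marks a true value, so that
$\nu'=\nu(\vt')$. The log-likelihood relative to the true point is
\begin{equation}
\label{eq:ell}
\ell(\vt)=\sum_{i=1}^M\left[n_i\ln\frac{\nu_i}{\nu_i'}-\nu_i+\nu_i'\right],
\end{equation}
with $0\ln0=0$. This makes sense for all real $n_i\ge0$, in particular for
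the Asimov data $n_i=\nu_i'$, which we indicate by a subscript A.

We write $\hat\vt=(\hat\mu,\hat\theta)$ for any global maximizer of $\ell$.
It will be shown to exist with probability tending to one. As in
Ref.~\cite{CCGV}, $\hat\mu$ may be negative, and the physical bound on the
signal enters only through the choice of test statistic.

\subsection{Regularity conditions}

Reference~\cite{CCGV} leaves its regularity conditions implicit, and we adopt
the usual ones. An interior point $\vt'$ of $\Theta$ is called regular if
\begin{itemize}
\item[(i)] the $\rho_i$ are positive and twice continuously differentiable
near $\vt'$;
\item[(ii)] the Fisher matrix
$V^{-1}=\sum_i\nabla\nu_i\,\nabla\nu_i^T/\nu_i$ is nonsingular at $\vt'$;
\item[(iii)] $\rho(\vt)\to\rho(\vt')$ implies $\vt\to\vt'$.
\end{itemize}
The set $\Theta$ need not be bounded, and the likelihood need not be concave.
The true point may vary with $N$ within a fixed compact set $K$ of regular
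points. Positive constants $c$ and $C$, and those implied by $O(\cdot)$,
depend only on the model and on $K$; their values may change from line to
line. The symbol $O_P$ denotes a bound in probability.

\subsection{Test statistics and their asymptotic formulae}
\label{sec:claims}

The basic statistic is
\begin{equation}
t_\mu=-2\ln\lambda(\mu)=2\sup_\vt\ell(\vt)-2\sup_\theta\ell(\mu,\theta).
\end{equation}
For $r=1$, Ref.~\cite{CCGV} also uses the one-sided statistics
\begin{equation}
q_0=t_0\,{\bf1}[\hat\mu\ge0],\qquad q_\mu=t_\mu\,{\bf1}[\hat\mu\le\mu],
\end{equation}
and, for $\mu>0$,
\begin{equation}
\tilde t_\mu=t_\mu-t_0\,{\bf1}[\hat\mu<0],\qquad
\tilde q_\mu=q_\mu-t_0\,{\bf1}[\hat\mu<0],\qquad q=t_\mu-t_0 .
\end{equation}
The case $\tilde t_0$ is the same as $q_0$. The Tevatron statistic is $q$ in
units where the nominal signal has $\mu=1$.

Let $\sigma\sigma^T$ be the Cholesky factorization of the leading $r\times r$
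block of $V$, evaluated at $\vt'$. For $r=1$ this means $\sigma^2=V_{11}$.
Define
\begin{equation}
u=\sigma^{-1}(\mu-\mu'),\qquad y=\sigma^{-1}(\mu-\hat\mu),\qquad
\Lambda=|u|^2 .
\end{equation}
For $r=1$ we also put $m=\mu/\sigma$ and
\begin{equation}
\kappa(t)=\begin{cases}\sqrt t & 0\le t\le m^2,\\
(t+m^2)/(2m) & t>m^2 .\end{cases}
\end{equation}

The main result of Ref.~\cite{CCGV} consists of the following statements, for
$N\to\infty$ with $\Lambda$ bounded.
\begin{itemize}
\item[(A)] The vector $\sigma^{-1}(\hat\mu-\mu')$ tends in distribution to a
standard Gaussian, and
\begin{equation}
\label{eq:wald}
t_\mu=|y|^2+O_P(1/\sqrt N).
\end{equation}
Hence $t_\mu$ is asymptotically noncentral chi-square, with $r$ degrees of
freedom and noncentrality $\Lambda$.
\item[(B)] For the Asimov data, $\hat\vt=\vt'$, the Hessian of $-\ell$ at this
point is $V^{-1}$, and
\begin{equation}
\label{eq:asimov}
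t_{\mu,\rm A}=\Lambda\left[1+O\big(\sqrt{\Lambda/N}\big)\right].
\end{equation}
\item[(C)] For $r=1$, the cumulative distribution of each statistic differs
from its entry in Table~\ref{tab:cdf} by $o(1)$. In the rows involving $m$ we
suppose that $m$ stays away from zero, and for $q$ also that it is bounded.
\item[(D)] Under the same conditions, the medians of $q_0$, $q_\mu$,
$\tilde q_\mu$ and $q$ differ from their Asimov values by $o(1)$.
\end{itemize}
Equation~(\ref{eq:wald}) can fail if $\Lambda$ is unbounded
(Sec.~\ref{sec:counting}). What remains true in that case is shown in
Secs.~\ref{sec:plr} and \ref{sec:fixed}.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Statistic & Limiting form $g(y)$ & Cumulative distribution at $t$\\
\hline
$t_\mu$ & $y^2$ & $\Phi(\sqrt t-u)+\Phi(\sqrt t+u)-1$\\
$\tilde t_\mu$ & $y^2-(y-m)_+^2$ & $\Phi(\kappa(t)-u)+\Phi(\sqrt t+u)-1$\\
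$q_0$ & $(-y)_+^2$ & $\Phi(\sqrt t+u)$, with $u=-\mu'/\sigma$\\
$q_\mu$ & $y_+^2$ & $\Phi(\sqrt t-u)$\\
$\tilde q_\mu$ & $y_+^2-(y-m)_+^2$ & $\Phi(\kappa(t)-u)$\\
$q$ & $2my-m^2$ & $\Phi\big((t+m^2)/(2m)-u\big)$\\
\hline
\end{tabular}
\caption{\small The asymptotic formulae. Here $x_+=\max(x,0)$, $\Phi$ is the
standard Gaussian distribution function, and $t\ge0$ except in the last row.}
\label{tab:cdf}
\end{table}

\section{Asymptotic sampling distributions}
\label{sec:dist}

We use coordinates $h$ defined by
\begin{equation}
\vt=\vt'+Bh,\qquad V=BB^T,\qquad B\mbox{ lower triangular},
\end{equation}
so that $B=O(N^{-1/2})$ and $B^{-1}=O(N^{1/2})$. The leading block of $B$ is
$\sigma$. Fixing $\mu$ therefore means setting $(h_1,\dots,h_r)=u$. Put
\begin{equation}
z_i=\frac{n_i-\nu_i'}{\sqrt{\nu_i'}},\qquad
a_i=\sqrt{\nu_i}-\sqrt{\nu_i'},\qquad
J_{ij}=\frac1{\sqrt{\nu_i'}}\frac{\partial\nu_i}{\partial h_j}\bigg|_{h=0},
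\qquad \xi=J^Tz .
\end{equation}
Then $J^TJ=B^TV^{-1}B$ is the unit matrix.

Writing $\wedge$ for the minimum, the regularity conditions give
\begin{equation}
\label{eq:sep}
|a|\ge c\,\big(|h|\wedge\sqrt N\big)\qquad\mbox{throughout }\Theta .
\end{equation}
Indeed, otherwise the ratio of $|\sqrt{\rho(\vt)}-\sqrt{\rho(\vt')}|$ to
$|\vt-\vt'|\wedge1$ would tend to zero along some sequence of pairs. On a
subsequence, $\vt'\to\vt^*\in K$ and the direction of $\vt-\vt'$ converges.
By (iii), $\vt\to\vt^*$ as well. The derivative of $\sqrt\rho$ at $\vt^*$ in
the limiting direction then vanishes, contrary to (ii).

\subsection{The likelihood ratio as a distance}
\label{sec:distance}

Define $\Delta(h)=\sqrt{2(\sup\ell-\ell(h))}$, with $\Delta=\infty$ outside
$\Theta$. The basic result is as follows. {\it For any data and any $R$ with
$|z|\le R\le c\sqrt N$, the likelihood has a maximum, and every maximizer
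$\hat h$ satisfies $|\hat h|\le CR$ and}
\begin{align}
\label{eq:fit}
|\hat h-\xi|&\le CR^2/\sqrt N,\\
\label{eq:main}
\sup_{h\in\mathbb R^d}\Big|\,\Delta(h)\wedge R-|h-\hat h|\wedge R\,\Big|
&\le CR^2/\sqrt N .
\end{align}

To prove it, apply $\ln x\le x-1$ to $x=\sqrt{\nu_i/\nu_i'}$ in
Eq.~(\ref{eq:ell}). At every point of $\Theta$ this gives
\begin{equation}
\label{eq:global}
\ell\le\sum_i\left[\frac{2n_ia_i}{\sqrt{\nu_i'}}-2a_i\sqrt{\nu_i'}-a_i^2\right]
=2z\cdot a-|a|^2 .
\end{equation}
A point with $\ell\ge-R^2/2$ thus has $|a|\le3R$, and by Eq.~(\ref{eq:sep})
it lies in a ball $|h|\le C_1R$. We take $c$ so small that the larger ball
${\cal B}=\{|h|\le(C_1+1)R\}$ lies in a fixed compact neighbourhood of $K$ on
which (i) holds. Since $\ell(0)=0$, the maximum is attained and
$|\hat h|\le C_1R$. Outside $\cal B$ both $\Delta(h)$ and $|h-\hat h|$ exceed
$R$, so the difference in Eq.~(\ref{eq:main}) vanishes there.

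Inside $\cal B$, the second derivatives of $\nu_i$ and $\ln\nu_i$ with respect
to $h$ are $O(1)$ and $O(1/N)$, respectively. With $\epsilon=R^2/\sqrt N$, the
score is therefore
\begin{align}
\frac{\partial\ell}{\partial h_j}
&=\sum_i\frac{n_i-\nu_i}{\sqrt{\nu_i'}}\cdot
\sqrt{\nu_i'}\,\frac{\partial\ln\nu_i}{\partial h_j}\nonumber\\
&=\sum_i\big[z_i-(Jh)_i+O(\epsilon)\big]\big[J_{ij}+O(R/\sqrt N)\big]
=\xi_j-h_j+O(\epsilon).
\label{eq:score}
\end{align}
It vanishes at $\hat h$. This proves Eq.~(\ref{eq:fit}) and shows that
$\nabla\ell=\hat h-h+O(\epsilon)$ on $\cal B$. Integration along the segment
from $\hat h$ to $h$ gives
\begin{equation}
\Delta(h)^2=|h-\hat h|^2+O\big(\epsilon\,|h-\hat h|\big).
\end{equation}
For $h\ne\hat h$, divide by $\Delta(h)+|h-\hat h|$ to obtain
$\Delta(h)=|h-\hat h|+O(\epsilon)$. Truncation at $R$ cannot increase the
difference, and Eq.~(\ref{eq:main}) follows.

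\subsection{Distribution of the profile likelihood ratio}
\label{sec:plr}

On the plane $(h_1,\dots,h_r)=u$, the infimum of $\Delta$ is $\sqrt{t_\mu}$
and that of $|h-\hat h|$ is $|y|$. Taking the infimum in Eq.~(\ref{eq:main})
gives, for all $\mu$ simultaneously,
\begin{equation}
\label{eq:profile}
\Big|\sqrt{t_\mu}\wedge R-|y|\wedge R\Big|\le CR^2/\sqrt N .
\end{equation}
Suppose that $|z|+|u|\le c\sqrt N$. The choice $R=|z|$ shows that
$|y|\le|u|+C|z|$. Now choose $R=|z|+2|y|$. For small enough $c$ the right side
of Eq.~(\ref{eq:profile}) is at most $R/4$, so neither truncation is active.
(If $R=0$, then $t_\mu=|y|=0$.) Squaring, we find
\begin{equation}
\label{eq:cubic}
\Big|t_\mu-|y|^2\Big|\le C\,\frac{(|z|+|u|)^3}{\sqrt N}.
\end{equation}

Only now do we use the distribution of the counts. Since $E|z|^2=M$, we have
$z=O_P(1)$, and Eq.~(\ref{eq:cubic}) gives Eq.~(\ref{eq:wald}). For fixed
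$v\in\mathbb R^d$ and $w_i=(Jv)_i/\sqrt{\nu_i'}$,
\begin{equation}
\label{eq:cf}
E\,e^{{\rm i}v\cdot\xi}
=\exp\sum_i\nu_i'\big(e^{{\rm i}w_i}-1-{\rm i}w_i\big)
\longrightarrow e^{-|v|^2/2}.
\end{equation}
Thus $\xi$, and by Eq.~(\ref{eq:fit}) also $\hat h$, tends to a standard
Gaussian. The first $r$ components of $\hat h$ are $\sigma^{-1}(\hat\mu-\mu')$,
which proves (A).

If instead $\Lambda\to\infty$, then $|y|\to\infty$ in probability. So does
$t_\mu$, by Eq.~(\ref{eq:profile}) with an arbitrarily large fixed $R$. Both
$P(t_\mu\le t)$ and its noncentral chi-square approximation then tend to zero.
Every sequence has a subsequence of one of these two kinds, so for each fixed
$t$ the approximation holds uniformly over all $\mu$ and all $\vt'\in K$.

\subsection{The Asimov data set}

The Asimov data are the case $z=0$. Equations~(\ref{eq:global}) and
(\ref{eq:sep}) show that $\vt'$ is the unique global maximum. Hence $y=u$, and
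Eq.~(\ref{eq:cubic}) becomes Eq.~(\ref{eq:asimov}). Differentiating
$\nabla_\vt\ell=\sum_i(n_i-\nu_i)\nabla_\vt\ln\nu_i$ at $\vt'$, where the
factors $n_i-\nu_i$ vanish, gives the Hessian $-V^{-1}$. This proves (B).

Because $\ell$ is affine in the counts, this Hessian is also the expected one.
For $r=1$ and $\mu\ne\mu'$, the two ways of finding the variance in
Ref.~\cite{CCGV} are thus related by
\begin{equation}
\sigma_{\rm A}^2\equiv\frac{(\mu-\mu')^2}{t_{\mu,\rm A}}
=\sigma^2\big[1+O(|\mu-\mu'|)\big].
\end{equation}

\subsection{Distributions of the remaining statistics}
\label{sec:cdf}

To prove (C) and (D) it suffices to treat subsequences on which $u$ and, where
it appears, $m$ converge. We use the same letters for the limits. By (A), $y$
tends in distribution to a Gaussian variable $Y$ with mean $u$ and unit
variance.

The conditions $\hat\mu\le\mu$ and $\hat\mu<0$ are exactly $y\ge0$ and $y>m$.
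If $m$ is finite, then $\mu'/\sigma=m-u$ is bounded, and (A) applied to the
tested value zero gives $t_0=(y-m)^2+o_P(1)$. If $m=\infty$, then
$P(\hat\mu<0)\to0$ and the terms containing $m$ drop out. In either case each
statistic equals $g(y)+o_P(1)$, with the continuous function $g$ of
Table~\ref{tab:cdf}, and so tends in distribution to $g(Y)$.

For the six rows in order, the event $g(Y)\le t$ is
\begin{gather*}
|Y|\le\sqrt t,\qquad -\sqrt t\le Y\le\kappa(t),\qquad Y\ge-\sqrt t,\\
Y\le\sqrt t,\qquad Y\le\kappa(t),\qquad Y\le(t+m^2)/(2m).
\end{gather*}
Their probabilities form the last column. The only discontinuities are the
atoms at $t=0$ for $q_0$, $q_\mu$ and $\tilde q_\mu$. There, convergence in
distribution bounds the limiting probability from above. The matching lower
bound holds because the statistic is exactly zero on the half-line where
$g(y)=0$. This proves (C). The densities of Ref.~\cite{CCGV} are the
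derivatives of these distribution functions.

\section{Sensitivity of an experiment}
\label{sec:sens}

\subsection{Median significance and error bands}

For $q_\mu$, $\tilde q_\mu$ and $q$ the function $g$ is continuous and
nondecreasing. Since $Y$ has a positive density, $g(Y)$ has a unique quantile
at level $\Phi(k)$, namely $g(u+k)$. For $q_0$ the function is nonincreasing
and the quantile is $g(u-k)$. Convergence in distribution carries with it the
convergence of unique quantiles, so each median tends to $g(u)$. By (B), the
Asimov value has the same limit. This proves (D).

Setting $u=0$ in Table~\ref{tab:cdf} gives the asymptotic $p$-values. The
corresponding significances $Z=\Phi^{-1}(1-p)$ for $q_0$, $q_\mu$ and
$\tilde q_\mu$ are $\sqrt{q_0}$, $\sqrt{q_\mu}$ and $\kappa(\tilde q_\mu)$. Up
to $o_P(1)$ they equal $(-y)_+$, $y_+$ and $y_+$, so the last two tests are
asymptotically equivalent. For $\mu'\ge0$ in the first relation and $\mu>0$ in
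the second,
\begin{equation}
\label{eq:median}
{\rm med}[Z_0|\mu']=\sqrt{q_{0,\rm A}}+o(1),\qquad
{\rm med}[Z_\mu|0]=\sqrt{q_{\mu,\rm A}}+o(1).
\end{equation}
Likewise, the quantile of $Z_0$ at level $\Phi(k)$ is
$(\sqrt{q_{0,\rm A}}+k)_+ +o(1)$.

For upper limits, fix $\alpha<1/2$ and put $Z_\alpha=\Phi^{-1}(1-\alpha)$. Use
Eq.~(\ref{eq:profile}) with $R=|z|+2Z_\alpha$, and call its right side
$\delta$. When $\delta<Z_\alpha$, the test based on $q_\mu$ retains every
$\mu$ with $y\le Z_\alpha-\delta$ and excludes every $\mu$ with
$y>Z_\alpha+\delta$. Therefore
\begin{equation}
\mu_{\rm up}=\hat\mu+\sigma\big[Z_\alpha+O_P(1/\sqrt N)\big].
\end{equation}
Its quantile at level $\Phi(k)$ is $\mu'+\sigma[Z_\alpha+k+o(1)]$, which gives
the median limit and its error bands.

\subsection{Median significance for a large signal}
\label{sec:fixed}

The proof of (A)--(D) is now complete. Equation~(\ref{eq:median}) is also used
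in practice when signal and background are comparable \cite{CCGV,CC}. We can
justify this with the envelope argument of Danskin \cite{Danskin}; Gaussian
limits of this kind are familiar from Ref.~\cite{Vuong}.

Fix $\vt'$ and $\mu\ne\mu'$, and let $S$ be the closure of the set of vectors
$\rho(\mu,\theta)$. Suppose the Asimov likelihood has a unique maximizer $p^*$
in $S$, with positive components, and put $w_i=\ln(\rho_i'/p_i^*)$. {\it Then
$\sqrt{t_\mu}-\sqrt{t_{\mu,\rm A}}$ tends to a Gaussian with mean zero and
variance $\sum_i\nu_i'w_i^2/t_{\mu,\rm A}$.}

To see this, write $\bar n=n/N$ and
\begin{equation}
\psi(\bar n)=\min_{p\in S}\sum_i
\left[\bar n_i\ln\frac{\rho_i'}{p_i}+p_i-\rho_i'\right].
\end{equation}
For $\bar n$ near $\rho'$ the sum diverges uniformly as any $p_i$ tends to zero
or infinity. Minimizers $p(\bar n)$ thus exist in a compact set of positive
vectors, and by uniqueness they tend to $p^*$ as $\bar n\to\rho'$. Using each
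minimizer as a trial point for the other problem gives
\begin{equation}
\sum_i(\bar n_i-\rho_i')\ln\frac{\rho_i'}{p_i(\bar n)}
\le\psi(\bar n)-\psi(\rho')\le(\bar n-\rho')\cdot w .
\end{equation}
Now $t_\mu=2\sup\ell+2N\psi(\bar n)$, and $0\le\sup\ell\le|z|^2$ by
Eq.~(\ref{eq:global}). Also $t_{\mu,\rm A}=2N\psi(\rho')$, which is positive by
Eqs.~(\ref{eq:sep}) and (\ref{eq:global}). Hence
\begin{equation}
t_\mu-t_{\mu,\rm A}=2w\cdot(n-\nu')+o_P(\sqrt N).
\end{equation}
Dividing by $\sqrt{t_\mu}+\sqrt{t_{\mu,\rm A}}=2\sqrt{t_{\mu,\rm A}}\,[1+o_P(1)]$
and using the Gaussian limit of the counts proves the claim.

Since $\hat\mu\to\mu'$, with probability tending to one $q_0=t_0$ if $\mu'>0$,
and $q_\mu=t_\mu$ if $\mu'<\mu$. Equation~(\ref{eq:median}) therefore holds in
this regime too.

\section{Examples}
\label{sec:examples}

\subsection{Counting experiment and shape analysis}
\label{sec:counting}

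In the two examples of Ref.~\cite{CCGV} the means are $(\mu s+b,\tau b)$ and
$\mu s_i+\theta f_{{\rm b},i}$. Both are injective linear functions of the
parameters, provided in the second case that the signal and background shapes
differ. If $\Theta$ is the set where the means are nonnegative, every point
with positive means is regular. The uniqueness required in
Sec.~\ref{sec:fixed} also holds whenever $S$ contains a positive vector, since
$S$ is convex and the Asimov log-likelihood is strictly concave in the means.

For a single count with known background $b\propto N$ and true signal $s$,
\begin{equation}
t_0=2\left[n\ln\frac nb-n+b\right],\qquad y^2=\frac{(n-b)^2}{s+b}.
\end{equation}
If $s=0$, then $t_0-y^2=-z^3/(3\sqrt b)+O_P(1/b)$, so the order of the
remainder in Eq.~(\ref{eq:wald}) cannot be improved. If $s=b$, then
$t_0/b\to4\ln2-2\approx0.77$ while $y^2/b\to1/2$. Here Eq.~(\ref{eq:wald})
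fails, although the Asimov median remains correct.

\subsection{Unbinned analysis}

Let the events form a Poisson process with intensity $\nu=N\rho(x;\vt)$
relative to a finite measure $dx$, and let $\Theta$ be a closed bounded box.
In place of (i), assume that $\ln\rho$ has $d+2$ continuous derivatives in
$\vt$, and that it and these derivatives are uniformly bounded. Read (ii),
(iii) and $|a|$ in $L^2(dx)$; the proof of Eq.~(\ref{eq:sep}) is unchanged.

We need only a substitute for $|z|$. Put
\begin{equation}
G[f]=N^{-1/2}\left(\sum_{\rm events}f(x)-\int f\nu'\,dx\right),
\end{equation}
which has mean zero and variance $\int f^2\rho'\,dx$. Let $W$ be the supremum
of $|G[f]|$ over $\vt\in\Theta$ and over the components $f$ of
$\nabla_\vt\sqrt{\rho/\rho'}$ and $\nabla_\vt^2\ln\rho$. On a box, the
fundamental theorem of calculus applied in each variable gives
\begin{equation}
\sup|F|\le C\sum_{I\subset\{1,\dots,d\}}\int_\Theta|\partial_IF|\,d\vt ,
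\end{equation}
where $\partial_I$ differentiates once in each variable of $I$. Taking
$F=G[f]$ and using the variance formula shows that $E[W]\le C$.

As the box is bounded, Eq.~(\ref{eq:sep}) gives $\sqrt N|\vt-\vt'|\le C|a|$.
Equations~(\ref{eq:global}) and (\ref{eq:score}) then become
\begin{align}
\ell&\le2\sqrt N\,G\big[\sqrt{\rho/\rho'}-1\big]-|a|^2\le CW|a|-|a|^2,\\
\nabla_h\ell&=\sqrt N\,G[\nabla_h\ln\rho]-\int(\nu-\nu')\nabla_h\ln\rho\,dx
=\xi-h+O\left(\frac{(W+|h|)\,|h|}{\sqrt N}\right),
\end{align}
where $\xi=\nabla_h\ell(0)$. Equation~(\ref{eq:cf}) holds with an integral in
place of the sum, and the Asimov data correspond to $G=0$. The proofs of
(A)--(D) now apply with $CW$ in place of $|z|$.

\section{Conclusions}
\label{sec:concl}

The asymptotic formulae of Ref.~\cite{CCGV} follow from the single inequality
(\ref{eq:main}), together with the Gaussian limit of a weighted sum of Poisson
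counts. Its infimum over the nuisance parameters is Wald's approximation, for
any number of parameters of interest. Its case $z=0$ gives the noncentrality
from the Asimov data set.

Like the original formulae, these are large-sample statements about a regular
model. They do not cover bins with vanishing true mean, or nuisance parameters
that are unidentified or lie on a boundary. They control absolute errors in
probabilities, so the relative accuracy of a very small $p$-value at a given
sample size still has to be checked separately.

\end{document}
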